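# Robust Key Agreement over Many Rounds: Threshold 3/10 for One Link and 1/4 for an Even Number of Links

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the robust key agreement problem of Chan, Cai and Grant, two parties must agree on a random key, which need not be secret, while an adversary replaces at most $t$ of their messages. This paper asks whether the gain from interaction survives when the network is used many times. We consider zero-error schemes with $w$ alternating rounds of $n$ messages each. For $n=1$ and sufficiently long messages, the capacity is positive if and only if $10t\le 3(w-1)$. The tolerable fraction of corrupted messages therefore tends to $3/10$, whereas direct key transmission tolerates $1/4$. For every fixed even $n$ the fraction tends to $1/4$, and for long messages no scheme exceeds direct transmission by more than $3n$ messages' worth of key. For fixed odd $n\ge3$, we show that the fraction is asymptotically between $1/4$ and $1/4+1/(12n+8)$.

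## I. INTRODUCTION

Parties who run a randomized algorithm together often need the same random seed. It does not matter who chose the seed, provided that an adversary cannot dictate it. This freedom separates key agreement from communication, in which a prescribed message must be delivered.

Chan, Cai and Grant [1] formalized the problem for a two-way network in which an adversary replaces at most $t$ messages. They showed that two rounds of interaction can outperform direct key transmission, because a party who detects tampering knows that the adversary has spent part of her budget. They also gave an inner bound for any number of rounds, assuming that every round contains more than $2t+1$ messages. We know of no published outer bound for more than two rounds.

The corresponding communication problem is well understood. With a fixed order of speaking and a large alphabet, two parties can exchange their inputs under any fraction of corruptions below $1/4$, and no more [2]. Noiseless feedback does not raise this threshold [3]. An adaptive order of speaking raises it to $2/7$ [4], and feedback together with a noise-dependent order raises it to $1/3$ [3]. These converses do not apply to key agreement, which has no inputs.

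This paper studies a network with $n$ links in each direction which is used for $w$ rounds. The budget $t$ grows with $w$, so the adversary can replace many entire rounds. Is interaction still useful? The answer depends on $n$. For even $n$, the gain over direct transmission is bounded independently of $w$ and $t$, and the threshold is $1/4$. For $n=1$, the largest tolerable $t$ is exactly $\lfloor 3(w-1)/10\rfloor$. The scheme that attains this is explicit, but its key is short, with guaranteed entropy about $m/(2w+1)$ for $m$-bit messages. For odd $n\ge 3$ we obtain bounds only.

Our outer bounds use chains of indistinguishable runs, as in the two generals problem [5]. Our scheme borrows rewinding from Schulman [6] and Efremenko, Gelles and Haeupler [3]. As in [4], each message repeats the conversation so far. The new ingredient is a pair of acceptance tests which stop the adversary from choosing the key, without weakening the guarantee of agreement.

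Section II formulates the problem. Section III proves the outer bounds, and Section IV gives the matching scheme for one link.

*Notations:* Logarithms are to base 2, and $x^+=\max(x,0)$. The first $k$ entries of a sequence $S$ are denoted by $S^{[1,k]}$.

## II. PROBLEM FORMULATION

We use the multi-round model of [1] with rounds of equal size. There are $w\geq 1$ rounds. Alice is the *speaker* in odd rounds, Bob is the speaker in even rounds, and the other party is the *listener*. The speaker sends $n$ messages of $m$ bits, chosen from its own history using private randomness. At the end, each party computes a key from the messages it sent and received.

Eve knows the scheme, has unbounded computational power, and sees each round as it is sent. She may replace at most $t$ messages in total. A message is *corrupted* if it is received differently from how it was sent, and *intact* otherwise.

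*Definition 1:* A scheme is *zero-error* if, under every attack, the two keys are equal with probability one. Its rate is the minimum over all attacks of the entropy of the common key $K$. The capacity $R(w,n,t,m)$ is the supremum of the rates of zero-error schemes. The *resilience* $t_n(w)$ is the largest $t$ such that $R(w,n,t,m)>0$ for some $m$.

In *direct key transmission*, each party spreads one random codeword of a code of distance $2t+1$ over all its messages. If $2^m\ge wn$, Reed–Solomon codes give

$$\frac{R(w,n,t,m)}{m}\ \ge\ (\lceil w/2\rceil n-2t)^+ + (\lfloor w/2\rfloor n-2t)^+\ \ge\ (wn-4t)^+. \tag{1}$$

## III. OUTER BOUNDS

Fix a zero-error scheme. Each party may draw in advance its reply to every possible history. We call this table its *tape*. The two tapes are independent, and we consider only tapes of positive probability. The *state* of a party consists of its tape and the messages it has received.

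A *configuration* after round $i$ is a pair of states, one for each party. It determines the number of corrupted messages so far. It has *budget* $r\ge0$ if this number is at most $t-r$.

Every complete run with at most $t$ corruptions has positive probability under some attack, namely the one that overwrites the relevant positions with fixed values. Hence the two keys agree in every such run. The *value* $V(c)$ of a configuration $c$ is the key obtained by continuing $c$ with no further corruptions. After round $w$, two configurations which share either party's state have the same value.

*Definition 2:* A triple of integers $(k,r,r')$ with $r,r'\ge0$ is *forcing* if $V(c)=V(c')$ whenever

- $c$ and $c'$ are configurations after the same round $i\ge w-k$,
- they have budgets $r$ and $r'$ respectively, and
- they share the state of the party whose turn it is to listen next.

The definition is symmetric in $r$ and $r'$, and a forcing triple remains forcing when a budget is increased. Every triple with $k\le0$ is forcing. We also use the following fact.

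(F) If $(k,r,r')$ is forcing, the same conclusion holds when $i\ge w-k-1$ and the configurations share the state of the next *speaker*.

This is clear if $i=w$. Otherwise, play one round without corruptions. The speaker's state is unchanged, and the speaker becomes the next listener.

### A. An example

*Example 1:* Let $n=1$. Suppose that two rounds remain and Bob listens next. Let $c$ and $c'$ share Bob's state, and let $c$ have budget 1. In the uncorrupted continuation of $c'$, let Alice send $x'$ and Bob reply $y'$. Consider four runs:

1. $c$ is continued without corruptions.
2. $c$ is continued, and Bob's reply is replaced by $y'$.
3. $c$ is continued, and Alice's message is replaced by $x'$.
4. $c'$ is continued without corruptions.

Bob cannot distinguish runs 1 and 2. Alice cannot distinguish runs 2 and 3, since Bob replies $y'$ in run 3. Bob cannot distinguish runs 3 and 4. Hence $V(c)=V(c')$.

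### B. Generalization

With $n$ links, Eve can also deliver a mixture of two possible transmissions.

*Lemma 1:* Let $j+j'=n$, where $0\le j\le r$ and $0\le j'\le r'$. Then $(k,r,r')$ is forcing if the following triples are forcing:

$$(k-2,\,r-j,\,r'-j'),\qquad (k-1,\,r,\,r-j),\qquad (k-1,\,r',\,r'-j').$$

The third triple is not needed if $j'=0$.

*Proof:* Let $c,c'$ be as in Definition 2, with $i<w$. Let $x$ and $x'$ be the $n$-tuples that the speaker sends next in $c$ and $c'$. Let $z$ agree with $x'$ on the first $j$ links and with $x$ on the other $j'$ links. Deliver $z$ in both configurations, obtaining $c_1$ and $c_1'$ with budgets $r-j$ and $r'-j'$.

These two configurations share the state of the next speaker. The first triple and (F) therefore give $V(c_1)=V(c_1')$. Next, $c_1$ and the uncorrupted one-round extension of $c$ share the state of the next listener, so the second triple gives $V(c_1)=V(c)$. In the same way, the third triple gives $V(c_1')=V(c')$. If $j'=0$, then $z=x'$ and this last equality is immediate. ∎

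The solution of this recursion depends on whether the links can be split evenly.

*Lemma 2:*

(a) If $n=2h$, then $(k,r,r')$ is forcing whenever $k\le\lfloor r/h\rfloor+\lfloor r'/h\rfloor-1$.

(b) If $n=2h+1$, put $q=3h+2$ and $\beta(x)=\lfloor (x+h)/n\rfloor$. Then $(k,r,r')$ is forcing whenever

$$qk\ \le\ F(r,r')\triangleq 3(r+r')+\beta(|r-r'|)-6h .$$

For $n=1$ and $r\ge r'$, this condition is $k\le 2r+r'$.

*Proof:* We use induction on $k$ and Lemma 1. Assume $k\ge1$ and $r\ge r'$.

(a) We may take $r=sh$ and $r'=s'h$ with $s,s'$ integers. Then $1\le k\le s+s'-1$. If $s=s'$, then $s\ge1$ and we choose $j=j'=h$. The triples of Lemma 1 require $k-2\le 2s-3$ and $k-1\le 2s-2$, which hold. If $s>s'$, then $s\ge2$ and we choose $j=n$, $j'=0$. The triples require $k-2\le s+s'-3$ and $k-1\le 2s-3$, which hold.

(b) Write $x=r-r'$ and $F=F(r,r')$. Note that $F\ge q$ and $2q=3n+1$.

Suppose $x\ge h+1$. Then $r\ge n$, since otherwise $r\le 2h$, $r'\le h-1$ and $F\le 3h-2<q$. Choose $j=n$ and $j'=0$. Since $\beta(|x-n|)=\beta(x)-1$ and $\beta(x)\le x-h$,

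$$F(r-n,r')=F-2q,\qquad F(r,r-n)=F-q+3(x-h)-\beta(x)\ge F-q .$$

Suppose $x\le h$. Then $\beta(x)=0$. Also $r'\ge h+1$, since otherwise $F\le 3h<q$. Choose $j=x+h+1\le r$ and $j'=h-x\le r'$. Then $\beta(j)=1$ and $\beta(j')=0$, so

$$F(r-j,r'-j')\ge F-3n,\qquad F(r,r-j)=F-q,\qquad F(r',r'-j')=F-3h .$$

In both cases, the induction hypothesis covers all the required triples. ∎

*Theorem 1 (Even $n$):* If $n$ is even, then for all $w,t,m$,

$$R(w,n,t,m)\ \le\ mn\,\bigl(w+1-2\lfloor 2t/n\rfloor\bigr)^+\ \le\ m\,(wn-4t+3n)^+. \tag{2}$$

In particular, $t_n(w)/(wn)\to1/4$ as $w\to\infty$. For odd $w$, $t_n(w)=n(w+1)/4-1$, which direct transmission attains.

*Proof:* Let Eve do nothing, and put $k=2\lfloor 2t/n\rfloor-1$. If $k<0$, the bound holds because the key is a function of the transcript. Otherwise put $i=(w-k)^+$. By Lemma 2(a), $(k,t,t)$ is forcing.

Suppose that tape pairs $(A,B)$ and $(A',B')$ produce the same messages in the first $i$ rounds. Then so does $(A',B)$. After round $i$, the configurations of $(A,B)$ and $(A',B)$ share Bob's state, and those of $(A',B)$ and $(A',B')$ share Alice's state. All three have budget $t$, so by Definition 2 and (F) their values are equal.

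The key is therefore a function of the first $i$ rounds, and $H(K)\le mni$. This proves (2). The remaining statements follow by comparison with (1). ∎

For odd $n$, we use the fact that Eve can bias the key. She shows Bob an imaginary Alice, who is herself being shown an imaginary Bob.

*Theorem 2 (Odd $n$):* For every $m$, $R(w,n,t,m)=0$ in each of the following cases:

(a) $n=1$ and $3w\le 10t+2$;

(b) $n$ is odd and $w+4\le \dfrac{12n+8}{3n+3}\,\lfloor t/n\rfloor$.

*Proof:* The capacity is nonincreasing in $t$, so we may assume $t=fn$ for an integer $f$. We first show that the rate is zero if, for some integer $0\le e\le f$, both

$$(w-2e-1,\ t,\ t-en)\qquad\text{and}\qquad (w-2f,\ t-en,\ 0) \tag{3}$$

are forcing. Fix tapes $A^*,B^*$, and let $A,B$ be the actual tapes. Define three runs, each with no corruptions other than those stated.

- Run 0 uses $(A^*,B^*)$.
- Run 1 uses $(A^*,B)$. In rounds $2,4,\dots,2e$, Alice receives what she receives in run 0.
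- Run 2 uses $(A,B)$. In rounds $1,3,\dots,2f-1$, Bob receives what he receives in run 1.

After round $2e+1$, runs 0 and 1 share Alice's state and have no further corruptions. By the first triple, their keys agree. After round $2f$, runs 1 and 2 share Bob's state and have no further corruptions. By the second triple, their keys agree. If either round number exceeds $w$, the two runs concerned share a final state, and their keys again agree.

Eve can produce run 2 without knowing $A$ or $B$. Up to round $2f$, Bob sends the same messages in runs 1 and 2. She can therefore compute the messages of $A^*$ in run 1 from what she has already seen. She replaces at most $fn=t$ messages, and the key is always the fixed key of run 0.

It remains to choose $e$ and apply Lemma 2(b).

(a) Take $e=(w-3t-1)^+$, which is at most $t=f$. The triples (3) are forcing if $w-2e-1\le 3t-e$ and $w-2t\le 2(t-e)$. The first inequality holds by the choice of $e$. The second is clear if $w\le3t$, and otherwise it is equivalent to $3w\le10t+2$.

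(b) We have $F(t,t-en)=6nf-(3n-1)e-6h$ and $F(t-en,0)=2q(f-e)-6h$. Since $6h<2q$, the triples (3) are forcing if

$$w+1\le (6nf+2e)/q\qquad\text{and}\qquad w+2\le 4f-2e .$$

At $e=2f/(3n+3)$, both right-hand sides equal $f(12n+8)/(3n+3)$. Rounding $e$ up keeps $e\le f$, does not lower the first of them, and lowers the second by less than 2. ∎

Together with (1), part (b) shows that for fixed odd $n$,

$$\frac14-o(1)\ \le\ \frac{t_n(w)}{wn}\ \le\ \frac14+\frac1{12n+8}+o(1).$$

## IV. A SCHEME FOR ONE LINK

Throughout this section $n=1$. We show that Theorem 2(a) is tight for every $t$.

Alice and Bob draw independent uniform $\ell$-bit *seeds* $a$ and $b$. An *entry* is a pair of $\ell$-bit strings. A string *occurs* in a list of entries if it is a component of one of them. A list is *forged* if neither $a$ nor $b$ occurs in it.

Each party keeps a *stack* $S$. It has an integer height $|S|$, which may be negative, and an entry at each position $1,\dots,|S|$. A push or pop changes the height by one, and nothing is stored at positions below 1. We call $S$ a *prefix* of $S'$ if $|S|\le|S'|$ and they agree at positions $1,\dots,|S|$. The prefix is *proper* if $|S|<|S'|$. Initially, Alice's stack has height 1 and entry $(a,a)$, and Bob's has height 0.

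In each round, the speaker sends its seed and its stack. Suppose that the listener has seed $x$ and stack $S$, and receives $(y,S')$. A malformed message is read as some fixed pair. Put $k=|S|+1$. The listener does one of two things.

- It *accepts*: it *copies* the $k$th entry of $S'$ to position $k$, and *creates* the entry $(x,y)$ at position $k+1$.
- It *rejects*: it pops one entry.

The key will be the first $w-3t$ entries of the final stack. It remains to specify when the listener accepts.

### A. An example

*Example 2:* Suppose that the listener accepts whenever $S$ is a proper prefix of $S'$. In round 1, Eve gives Bob a stack holding an entry $z$ of her choice, and he accepts. Alice rejects in round 2. Bob rejects in round 3, which leaves him with $z$ alone. In round 4, Alice copies $z$ and creates an entry above it.

The parties are now in their initial position, with $z$ underneath. Eve can repeat this attack, forging one entry per corruption. Hence she chooses the whole key when $3t<w\le4t$.

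To reach $3/10$, each forged entry after the first must cost Eve three corruptions. The parties cannot simply refuse suspicious entries, since they must still agree. The tests below refuse an intact message only when Eve has already paid for the resulting delay.

### B. The scheme

Let $g$ be the number of messages that the listener has rejected so far. In round $i$, the listener accepts if and only if all of the following hold.

**(C1)** $S$ is a proper prefix of $S'$.

**(C2)** For every $1\le j\le k$, if neither $x$ nor $y$ occurs in $S'^{[1,j]}$, then $g\ge 3j-2$.

**(C3)** This condition applies only if $k\ge2$, $g<3k-2$, and $x$ does not occur in $\Pi=S'^{[1,k]}$. Let $p$ be the round in which the listener's current entry at position $k-1$ was pushed. Call one of its listening rounds *stray* if the seed received in that round does not occur in $\Pi$. Then the number of stray rounds among $p,p+2,\dots,i$ must be smaller than the number of rejections in rounds $p,p+2,\dots,i-2$.

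Every initial or created entry contains its owner's seed. Hence the entry at position $k-1$ in (C3) was copied, and $p$ is well defined.

*Theorem 3 (Inner bound):* Suppose $3w\ge10t+3$ and $m\ge(2w+1)\ell+\lceil\log 2w\rceil$. Then this scheme is zero-error, and

$$R(w,1,t,m)\ \ge\ \ell-\log 4w .$$

### C. Analysis

Fix a run. Let $g_U(i)$ be the number of rejections by party $U$ in the first $i$ rounds, and let $d(i)$ be the total number of corruptions in these rounds. We omit the argument when it is clear.

An acceptance adds 2 to the height and a rejection subtracts 1. Just before round $i$, the listener $L$ and the speaker $T$ therefore have heights

$$|S_L|=i-1-3g_L,\qquad |S_T|=i-3g_T. \tag{4}$$

With $i=w+1$, this also describes the final stacks. We note three consequences.

- The two heights are never equal.
- An acceptance in round $i$ copies position $k=i-3g_L$.
- If $S_L$ is a prefix of $S_T$, then $g_L\ge g_T$, with equality exactly when the heights differ by one.

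Let $P\le\min(|S_L|,|S_T|)$ be the largest integer such that the stacks agree at positions $1,\dots,P$. After round $i$, with $L$ and $T$ the next listener and speaker, define

$$\Omega(i)=P+g_L+g_T+d-i,\qquad Z(i)=g_T+d-2g_L .$$

Since $P\le |S_L|=i-3g_L$, we have

$$Z(i)\ge\Omega(i),\quad\text{with equality if $S_L$ is a prefix of $S_T$.} \tag{5}$$

Similarly, $P\le|S_T|$ gives $g_L+d+1-2g_T\ge\Omega(i)$. If $\Omega(i)\ge0$, these two inequalities give $3g_L\le 3d+1$ and $3g_T\le3d+2$. Thus

$$\Omega(i)\ge0\quad\Longrightarrow\quad g_U(i)\le d(i)\ \text{ for both parties } U. \tag{6}$$

The first lemma bounds the cost of forging.

*Lemma 3:* Suppose $\Omega(j)\ge0$ for all $j<i$. Let $U$ be the listener in round $i$, and suppose that after this round the first $k\ge1$ entries of its stack are forged. Then

$$g_U(i)\ge3k-2\qquad\text{or}\qquad \Lambda(i)\triangleq 2\bigl(g_U(i)+d(i)\bigr)-i\ \ge\ 2k-1 .$$

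*Proof:* We use induction on $k$. Assume $g_U(i)<3k-2$. Let $v\le i$ be the round in which the current $k$th entry was pushed. It was copied, so $v=k+3g_U(v)$.

By (C2) with $j=k$, party $U$ accepted no intact message in rounds $v,v+2,\dots,i$. Each of these rounds therefore increases $g_U+d$, and so $\Lambda(i)\ge\Lambda(v)$. It suffices to bound $\Lambda(v)$.

If $k=1$, then $g_U(v)=0$ and $v=1$. The first message was corrupted, so $\Lambda(v)=1$.

Let $k\ge2$, and let $p<v$ be the round in which entry $k-1$ was copied. Put $g_0=g_U(p)=g_U(p-1)$ and $d_0=d(p-1)$. Then $p=k-1+3g_0$, and $d_0\ge g_0$ by (6). Let $M=(v-p)/2$, and let $r$ be the number of rejections in rounds $p,p+2,\dots,v-2$.

Condition (C3) applied in round $v$. Since the list $\Pi$ was forged, every intact round was stray. Hence at most $r-1$ of the $M+1$ messages in rounds $p,p+2,\dots,v$ were intact, and

$$\Lambda(v)\ \ge\ 2\bigl(g_0+r+d_0+(M+2-r)\bigr)-p-2M\ =\ 2(g_0+d_0)-p+4 .$$

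Now apply the induction hypothesis after round $p$. If $\Lambda(p)\ge 2k-3$, then $d(p)\le d_0+1$ gives $\Lambda(v)\ge\Lambda(p)+2\ge2k-1$. Otherwise $g_0\ge3k-5$, and then $\Lambda(v)\ge4g_0-p+4=g_0-k+5\ge2k$. ∎

The second lemma shows that the tests do not endanger agreement.

*Lemma 4:* $\Omega(i)\ge0$ for all $0\le i\le w$.

*Proof:* We have $\Omega(0)=0$. Assume the claim for all rounds before $i$, and let $L$ and $T$ be the listener and speaker of round $i$.

An acceptance never lowers $P$, and the acceptance of an intact message raises it. A rejection raises $g_L$ by one. It lowers $P$ by one if $S_L$ was a prefix of $S_T$, and otherwise leaves $P$ unchanged. Hence $\Omega$ decreases only if the message is intact, $S_L$ is a prefix of $S_T$, and $L$ rejects. In that case it decreases by exactly one.

It therefore suffices to show that $L$ accepts when the message is intact, $S_L$ is a prefix of $S_T$, and $\Omega(i-1)=0$. Under these assumptions (C1) holds, and (5) gives

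$$Z(i-1)=g_T+d-2g_L=0. \tag{7}$$

Put $k=|S_L|+1=i-3g_L$.

*Step 1: (C2) holds.* Suppose that $S_T^{[1,j]}$ is forged, where $1\le j\le k$. Then $i\ge2$, because Alice's initial entry is not forged. Apply Lemma 3 to $T$ after round $i-1$. In the first alternative, $g_L\ge g_T\ge3j-2$. In the second, (7) gives

$$4g_L=2(g_T+d)\ \ge\ i+2j-2\ \ge\ 3g_L+3j-2 .$$

In both cases $g_L\ge3j-2$.

*Step 2: a counting claim.* Suppose that $L$ accepted in round $j<i$. Let $e_j$ and $r_j$ be the numbers of corrupted and of rejected messages in rounds $j,j+2,\dots,i-2$. We claim that $e_j\le r_j$. We also claim that if $e_j=r_j$, there is a round $u$ with $j<u<i$ such that

- $T$ accepted an intact message in round $u$,
- $g_T(u)=g_L(u)$, and
- $L$ rejected every message it received strictly between rounds $u$ and $i$.

Each listening round of $T$ raises $g_T+d$, unless $T$ accepts an intact message. Suppose first that $T$ accepts no intact message between rounds $j$ and $i$. In rounds $j,\dots,i-1$, each party listens $(i-j)/2$ times, and $(i-j)/2\ge r_j+1$ because $L$ accepted in round $j$. Therefore

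$$0=Z(i-1)\ \ge\ Z(j-1)+(r_j+1)+e_j-2r_j .$$

Since $Z(j-1)\ge0$ by (5), we obtain $e_j<r_j$.

Otherwise, let $u$ be the last round between $j$ and $i$ in which $T$ accepts an intact message. Then $\Delta=g_T(u)-g_L(u)\ge0$, by the third consequence of (4) with the roles exchanged. Split $e_j=e'+e''$ and $r_j=r'+r''$ into the parts before and after round $u$. By (6) after round $j-1$,

$$Z(u)=\Delta+d(u)-g_L(u)\ \ge\ \Delta+e'-r' .$$

In rounds $u+1,\dots,i-1$, each party listens $M=(i-1-u)/2$ times. Hence

$$0=Z(i-1)\ \ge\ Z(u)+M+e''-2r''\ \ge\ \Delta+(e_j-r_j)+(M-r'') .$$

Both $\Delta$ and $M-r''$ are nonnegative, which proves the claim.

*Step 3: (C3) holds.* Assume that (C3) applies, with $\Pi$ and $p$ as defined there. Since $g_L<3k-2$, Step 1 shows that the seed of $T$ occurs in $\Pi$. Thus every stray round is corrupted, and round $i$ is not stray. If $e_p<r_p$, we are done.

Otherwise $e_p=r_p$. Take $u$ from Step 2 and put $M=(i-1-u)/2$. Party $L$ has rejected $M$ times since round $u$, so its height in round $u$ was $k-1+M$. Since $g_T(u)=g_L(u)$, party $T$ was exactly one entry behind. After round $u$, the stack of $T$ therefore consisted of the stack of $L$, followed by an entry at position $k+M$ which contains both seeds.

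Party $T$ has since popped at most $M$ entries, so its first $k$ entries after round $u$ were already $\Pi$. The seed of $L$ does not occur in $\Pi$. It follows that $M\ge1$, and that $L$ itself held $\Pi$ in round $u$.

Party $L$ must have copied the $k$th entry of $\Pi$ in some round $j$ with $p<j<u$, since the entry placed at position $k$ in round $p$ was a created one. In round $j$, condition (C3) applied with the same $k$, $\Pi$ and $p$, and it was satisfied. So there are fewer than $r_p-r_j$ stray rounds among $p,p+2,\dots,j$. By Step 2, there are at most $e_j\le r_j$ stray rounds among $j+2,\dots,i$. The total is less than $r_p$, which is (C3). ∎

*Proof of Theorem 3:* A transmitted stack has at most $w$ entries, and its height lies between $-w/2$ and $w$. Every message therefore fits in $m$ bits.

Put $\delta=w-3t$, so that $3\delta\ge t+3$. After round $w$, the two heights are distinct and at least $P$. By (4), their sum is $2w+1-3(g_L+g_T)$, so $3(g_L+g_T)\le2w-2P$. Lemma 4 now gives

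$$0\ \le\ 3\,\Omega(w)\ \le\ P+3d-w .$$

Hence $P\ge\delta$, and the parties agree on the first $\delta$ entries.

Suppose that these entries were forged. Apply Lemma 3 to the last listener $U$, and note that $g_U\le d\le t$ by (6). We obtain either $t\ge3\delta-2$ or $4t-w\ge2\delta-1$, and the latter says $t\ge3\delta-1$. Both contradict $3\delta\ge t+3$.

Thus $a$ or $b$ always occurs in $K$. Any fixed value $\kappa$ of the key contains at most $2\delta$ strings, and $K=\kappa$ implies that $a$ or $b$ is one of them. Under every attack,

$$\Pr(K=\kappa)\le4\delta\,2^{-\ell}\le 4w\,2^{-\ell},$$

and so $H(K)\ge\ell-\log4w$. ∎

Theorems 2(a) and 3 together determine the resilience.

*Corollary 1:* For every $w\ge1$,

$$t_1(w)=\left\lfloor \frac{3(w-1)}{10}\right\rfloor .$$

**Remark:** The constant $3/10$ comes from the requirement in [1] that the key be random under *every* attack. Suppose that agreement is required under every attack, but randomness only when Eve is passive. For $n=1$ and large $m$, the exact condition is then $w\ge3t+1$. It is sufficient because $P\ge w-3t$ in every run, and the first entry is $(a,a)$ in an uncorrupted run. It is necessary because $(w,t,t)$ is forcing for $w\le3t$, so the argument of Theorem 1 makes the uncorrupted key constant. Eve's ability to bias the key is therefore what lowers the threshold from $1/3$ to $3/10$.

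## V. CONCLUSION

We studied zero-error robust key agreement when a two-way network is used for many rounds. With an even number of links, interaction adds only a bounded number of messages' worth of key to direct transmission over a large alphabet, and the threshold remains $1/4$. With one link, we determined the resilience for every number of rounds and found a threshold of $3/10$.

Two questions remain open. We do not know whether the bound $1/4+1/(12n+8)$ is attained for odd $n\ge3$, or even whether $1/4$ can be exceeded there. For one link, we have determined when the capacity is positive for long messages, but not its value.
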